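\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\def\<{\langle}
\def\>{\rangle}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\T{\mathcal{T}}
\def\U{\mathcal{U}}
\def\K{\mathcal{K}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\vt{\vartheta}

\begin{document}
\title{Dimension-free linear convergence of ADMM for\\ randomly perturbed convex problems with curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ADMM on two-block convex problems in which a constraint matrix of bounded norm, the right-hand side and the linear cost carry independent Gaussian perturbations. Neither function is assumed to be smooth or strongly convex. We consider a primal-dual solution that is bounded and responsive, meaning that both of its parts are correlated with the perturbation. Suppose that near this solution a fixed fraction of the eigenvalues of the Jacobian of the proximal mapping stay away from $0$ and $1$. We prove that then, outside an event of exponentially small probability, the KKT system has an error bound whose constant and radius do not depend on the dimension. Conversely, such an error bound forces this curvature condition at the solution. The curvature hypothesis can be omitted for semi-strongly convex problems and for semidefinite programs with a well-conditioned constraint matrix. For a Gaussian ensemble of strictly feasible conic programs with proportional dimensions, we also prove boundedness and responsiveness. On this ensemble, with high probability, ADMM solves the semidefinite program from any bounded starting point in $O(\log(1/\varepsilon))$ iterations, uniformly in the dimension. On the corresponding linear program, from some bounded starting point, ADMM with a fixed penalty needs a number of iterations proportional to the dimension to halve its error.
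\end{abstract}

\noindent{\bf keywords:} Adaptive ADMM, Error bound, Smoothed analysis, Semidefinite programming

\section{Introduction}
\subsection{Linear convergence of ADMM}
The subject of this paper is the convex problem
\begin{equation}\label{prob}
\min\{f(y)+g(z)+\<c,z\>\mid By+Cz=b\},
\end{equation}
where $f$ and $g$ are closed proper convex functions and $C\in\R^{m\times n}$. We write $N=m+n$. Tang and Toh \cite{TT} call the problem semi-strongly convex when $g$ is strongly convex, and show that the penalty parameter of ADMM may then be chosen freely in a moving interval. Their method converges linearly if $g$ is also smooth and $C$ has full row rank; see \cite{DY} for a fixed penalty. When strong convexity is absent, they create it with an outer partial proximal point loop.

Conic programs satisfy none of these assumptions on $g$. For such problems, linear convergence is derived from an error bound for the KKT system \cite{HSZ}. For semidefinite programs it holds locally under strict complementarity \cite{KJY,DLY}. These results leave open how the rate, and the size of the region in which it applies, depend on the dimension. This matters, because a high-dimensional solution usually has many nearly active constraints. We ask which property of $f$ and $g$ can replace strong convexity and give a rate that does not deteriorate as $N$ grows.

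We work in the smoothed model of Spielman and Teng \cite{ST}, where the data are arbitrary up to Gaussian noise. The known bounds in this model for linear programs \cite{DST} and matrix games \cite{AS} are polynomial in the dimension. Cortild and Cartis \cite{CC} obtain linear rates from random quadratic perturbations of the objective. Our perturbation adds no curvature to $f$ or $g$. The closest dimension-free results that we know are the local strong convexity estimates for the Lasso with Gaussian design \cite{MM,CMW}, which use the quadratic loss and the structure of the $\ell_1$ norm.

\subsection{Convergence analysis}
Let $J$ be the Jacobian of the proximal mapping associated with \eqref{prob}. The quantity that governs our results is
\[
\chi=\tr(J-J^2)/N .
\]
It vanishes for polyhedral functions, and we call it the curvature. We consider bounded solutions for which $z^*$ and the multiplier $\lambda^*$ are both correlated with the noise. For these we prove the following, with high probability.
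\begin{itemize}
\item If $\chi$ is bounded below near the solution, or if $g$ is strongly convex, then the KKT system has an error bound with dimension-free constant and radius (Theorem~\ref{main}).
\item If the error bound holds with constant $K$, then $\chi$ is at least of order $K^{-2}$ at the solution, unless $K$ is of order $N$ or larger (Theorem~\ref{converse}).
\end{itemize}
The two curvature conditions differ in that the first is imposed on a small ball and the second is obtained at its centre. The error bound gives a dimension-free linear rate for ADMM, and it lets the penalty move in both directions without strong convexity (Theorem~\ref{rate}).

\subsection{Semidefinite and linear programs}
For semidefinite programs with a well-conditioned constraint matrix, correlation with the noise already implies the curvature condition (Theorem~\ref{sdp}). No strict complementarity or nondegeneracy is assumed. For linear programs, the same correlation rules out a dimension-free error bound. In Theorem~\ref{ensemble} we verify all hypotheses for a Gaussian ensemble of conic programs. There the condition number is $O(1)$ for the semidefinite cone and $\Omega(N)$ for the nonnegative orthant.

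Our proofs use several known ideas. We compute the law of the solution by a change of variables in Robinson's normal map \cite{Rob}. This is a Kac--Rice calculation; see \cite{AMS} for that method in convex risk minimization. The expected determinant is expanded over matchings as in \cite{GG}. The two scalars that emerge play the role of the Onsager coefficients of message passing \cite{DMM}, and they nearly solve a Dyson equation in the sense of \cite{AEK}. We show that curvature makes this equation stable, and then apply Gordon's inequality \cite{Gor,TOH}. Finally, we pass from derivatives to finite distances by testing along a random direction, a device used for matrices in \cite{SST}.

\subsection{Organization of the paper}
Section~\ref{Sec-alg} contains the model and the algorithm. The general theorems are proved in Section~\ref{Sec-conv} and applied to conic programs in Section~\ref{Sec-conic}. Section~\ref{Sec-conc} concludes. The lemmas are proved in the appendix.

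\section{Self-adaptive ADMM with perturbed data}\label{Sec-alg}
\subsection{Preliminaries}
The data $f,g,B,\bar C,\bar b$ are deterministic, and
\begin{equation}\label{model}
C=\bar C+A,\qquad b=\bar b+q_1,\qquad c=q_2,
\end{equation}
where the entries of $A$ and of $q=(q_1,q_2)\in\R^N$ are independent $\mathcal N(0,1/N)$ variables. A deterministic linear cost can be included in $g$. Noise of another size $\rho$ is reduced to \eqref{model} by dividing the objective and the constraint by $\rho$. We write $\gamma$ for the law of $q$ and for its density. The norm $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a linear map. We use standard Gaussian estimates \cite{Ver} without further reference. In particular,
\begin{equation}\label{norms}
\PP(\|A\|>3)\le e^{-N},\qquad \PP(\|q\|>2)\le e^{-N/2}.
\end{equation}

For $w=(\lambda,z)\in\R^m\times\R^n$, define
\[
\phi(w):=f^*(-B^\top\lambda)+\<\bar b,\lambda\>+g(z),\qquad
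[C]:=\begin{pmatrix}0&-C\\ C^\top&0\end{pmatrix},\qquad
\T(w):=\partial\phi(w)+[C]w+q .
\]
We assume that $\phi$ is proper, since otherwise there is no KKT solution. Then $\T$ is maximal monotone, and every KKT solution $(y^*,z^*,\lambda^*)$ of \eqref{prob} gives a zero $w^*=(\lambda^*,z^*)$ of $\T$. Almost surely there is at most one zero, because a maximal monotone mapping is multivalued only on a null set \cite[Chapter~12]{RW}. We let $\sigma_g\ge0$ be a strong convexity parameter of $g$, possibly zero.

The \emph{condition number} $\kappa(w^*)$ of a zero is the infimum of all $K\ge1$ such that
\begin{equation}\label{EB}
\|w-w^*\|\le K\|v\|\qquad\text{whenever } v\in\T(w)\text{ and }\|v\|\le1/K .
\end{equation}
It controls both the constant and the range of the error bound.

Let $P$ be the proximal mapping of $\phi$. It is differentiable almost everywhere. Its Jacobian $J(u)$ is symmetric and block diagonal, with $0\preceq J(u)\preceq I$. Put
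\[
\chi(u):=\tr\big(J(u)-J(u)^2\big)/N .
\]
A zero $w^*$ satisfies $w^*=P(u^*)$, where $u^*:=w^*-[C]w^*-q$.

\begin{defi}
Let $L\ge2$. A zero $w^*$ of $\T$ is \emph{$L$-responsive} if
\[
\|w^*\|\le L,\qquad -\<q_1,\lambda^*\>\ge1/L,\qquad -\<q_2,z^*\>\ge1/L .
\]
It is \emph{$L$-curved} if $\chi(u)\ge1/L$ for almost every $u$ with $\|u-u^*\|\le1/L$.
\end{defi}

When the solution is a Lipschitz function of $q$, Gaussian integration by parts gives $-\EE\<q_2,z^*\>=\EE\tr(-\partial z^*/\partial q_2)/N$, and similarly for $\lambda^*$. Responsiveness is thus a \emph{lower} bound on an average sensitivity. It excludes, for example, very sparse solutions. Our conclusion will be an \emph{upper} bound on the sensitivity in every direction.

The notation $L^{O(1)}$ stands for a positive quantity bounded by an absolute power of $L$. Since $L\ge2$, it absorbs absolute constants.

\subsection{Algorithm statement}
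\noindent{\bf Algorithm 1.} Choose $L\ge2$, $\tau\ge0$, $\beta_1\in[1/L,L]$, and $w^1=(\lambda^1,z^1)$ with $-c-C^\top\lambda^1\in\partial g(z^1)$. For $k=1,2,\dots$:
\begin{enumerate}
\item $y^{k+1}\in\arg\min_y\{f(y)+\<\lambda^k,By\>+\frac{\beta_k}2\|By+Cz^k-b\|^2\}$.
\item $z^{k+1}\in\arg\min_z\{g(z)+\<c+C^\top\lambda^k,z\>+\frac{\beta_k}2\|By^{k+1}+Cz-b\|^2\}$.
\item $\lambda^{k+1}=\lambda^k+\beta_k(By^{k+1}+Cz^{k+1}-b)$.
\item Choose any $\beta_{k+1}\in[1/L,L]$ with $\beta_{k+1}^2\le(1+\tau)\big(\beta_k^2+2\sigma_g\beta_k/\|C\|^2\big)$.
\end{enumerate}
This is the interval scheme of \cite{TT} with unit dual step, no proximal terms and bounded penalties. The factor $1+\tau$ allows the penalty to increase when $\sigma_g=0$. The condition on $w^1$ holds after one pass through Steps 1--3 from any point. We assume that the subproblems have solutions.

\section{Convergence rate analysis}\label{Sec-conv}
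\subsection{Useful lemmas}
In this subsection $L\ge2$, $\|\bar C\|\le L$ and $0<\sigma\le1/L$. We use a proximal term as a tool of the analysis only. Let $w_\sigma=w_\sigma(A,q)=(\lambda_\sigma,z_\sigma)$ be the unique zero of $\T+\sigma I$. For fixed $A$, the map
\[
S(q):=-\sigma w_\sigma(A,q)
\]
is firmly nonexpansive. A point $w^*$ is a zero of $\T$ exactly when $w^*=w_\sigma(A,q-\sigma w^*)$. The first lemma bounds the cost of this shift.

\begin{lem}\label{transfer}
Let $\mathcal E$ be a measurable set of pairs $(A,q)$. The probability that $\|q\|\le2$ and $\T$ has a zero $w^*$ with $\|w^*\|\le L$ and $(A,q-\sigma w^*)\in\mathcal E$ is at most $e^{3\sigma LN}\PP(\mathcal E)$.
\end{lem}

We therefore need exponential bounds for the regularized problem whose leading exponent does not depend on $\sigma$. For $\vt\in\R^2$, let $\Theta=\diag(\vt_1I_m,\vt_2I_n)$ and
\[
Q_\vt(u):=u-P(u)+([\bar C]+\sigma I+\Theta)P(u).
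\]
We have $w_\sigma=P(u_\sigma)$, where $u_\sigma:=w_\sigma-([C]+\sigma I)w_\sigma-q$ is the unique solution of
\begin{equation}\label{normal}
Q_0(u)+[A]P(u)+q=0 .
\end{equation}
For fixed $u$, equation \eqref{normal} is a linear constraint on $(A,q)$. Let $\PP_u$ be the Gaussian law of $(A,q)$ conditioned on this constraint, and let $\EE_u$ be its expectation. With $(\lambda,z)=P(u)$ and $J=J(u)$, define
\begin{gather*}
\theta_1(u):=-\EE_u\<q_2,z\>,\qquad \theta_2(u):=-\EE_u\<q_1,\lambda\>,\\
G:=J\,(DQ_0(u)+[A]J)^{-1},\qquad R_\vt:=J\,DQ_\vt(u)^{-1},\qquad T_i(\vt):=\tr (R_\vt)_{ii}/N\qquad(\vt\ge0).
\end{gather*}
The indices $i=1,2$ refer to the blocks of sizes $m$ and $n$. The inverses exist, as shown at the start of the appendix. By \eqref{normal}, $DS(q)=\sigma G$ whenever $P$ is differentiable at $u=u_\sigma$. Let
\[
\U:=\{u:\ \|P(u)\|\le2L,\ \|Q_0(u)\|\le10L\}.
\]

Let $0<\epsilon\le1$. We call $u$ \emph{$\epsilon$-balanced} if $P$ is differentiable at $u$ and some $\vt\ge0$ satisfies
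\begin{equation}\label{bal}
|\vt_i-\theta_i(u)|\le\epsilon,\qquad |\vt_iT_i(\vt)-\vt_1\vt_2|\le\epsilon\quad(i=1,2),\qquad \|Q_\vt(u)_2\|\ge\sqrt{n/N}-\epsilon .
\end{equation}
We call $(A,q)$ \emph{$\epsilon$-typical} if $u_\sigma$ is $\epsilon$-balanced, $|\<q_2,z_\sigma\>+\theta_1(u_\sigma)|\le\epsilon$ and $|\<q_1,\lambda_\sigma\>+\theta_2(u_\sigma)|\le\epsilon$.

The next lemma handles the dependence between the solution and the data. It needs no curvature.

\begin{lem}\label{law}
We have $|\theta_i|\le20L^2$ on $\U$. Moreover, the following hold with $\Lambda=\exp(L^{O(1)}\sigma^{-2}\sqrt N)$.
\begin{enumerate}
\item[(a)] If $\mathcal E$ is a measurable set of triples $(u,A,q)$ and $\PP_u((u,A,q)\in\mathcal E)\le\pi$ for almost every $u\in\U$, then $\PP(u_\sigma\in\U,\ (u_\sigma,A,q)\in\mathcal E)\le\Lambda\sqrt\pi$.
\item[(b)] $\PP(u_\sigma\in\U,\ (A,q)\text{ is not $\epsilon$-typical})\le\Lambda\exp\big(-N\epsilon^2/(25L^4)\big)$.
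\end{enumerate}
\end{lem}

Curvature enters only through the following improvement of the trivial bound $\|\sigma G\|\le1$.

\begin{lem}\label{spectral}
There is an absolute constant $c_1$ such that $\eta:=L^{-c_1}\le1/(12L)$ has the following property. Let $N\ge1/\eta$, and let $u\in\U$ be $\eta$-balanced with $\theta_1(u),\theta_2(u)\ge1/(3L)$. If $\chi(u)\ge1/L$ or $\sigma_g\ge1/L$, then
\[
\PP_u\big(\|\sigma G\|>\sqrt{\sigma/\eta}\,\big)\le24e^{-\eta N}.
\]
\end{lem}

The last lemma turns a bound on derivatives into a bound on differences, in all directions and at all small scales at once.

\begin{lem}\label{maximal}
Let $S:\R^N\to\R^N$ be monotone and nonexpansive, with $N\ge6$. Let $0<\delta\le1/2$ and $0<r\le1$. Let $E\subset\{\|q\|\le3\}$ be a measurable set such that each $q\in E$ admits $\Delta$ with
\[
\|\Delta\|\le\delta r/3,\qquad \|S(q+\Delta)-S(q)\|>\|\Delta\|/2 .
\]
Let $F$ be the set of points at distance less than $r$ from $E$ at which $S$ is not differentiable or $\|DS\|>\delta^2/24$. Then $\gamma(E)\le48N\delta^{-2}e^{(\delta^2+4r)N}\gamma(F)$.
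\end{lem}

\subsection{Dimension-free error bound}
\begin{theo}\label{main}
There is an absolute constant $c_0$ with the following property. Let $L\ge2$, $\|\bar C\|\le L$ and $N\ge L^{c_0}$. With probability at least $1-\exp(-N/L^{c_0})$, every zero $w^*$ of $\T$ that is $L$-responsive and $L$-curved satisfies
\[
\kappa(w^*)\le L^{c_0}.
\]
If $\sigma_g\ge1/L$, the same holds without the hypothesis that $w^*$ is $L$-curved.
\end{theo}

\begin{proof}
If $\sigma_g\ge1/L$, omit all conditions on $\chi$ below. Take $\eta$ from Lemma~\ref{spectral} and set
\[
\delta:=\frac{\eta}{10L^2},\qquad \sigma:=\frac{\eta\delta^4}{576},\qquad r_1:=\frac{\delta\sigma^2}{3}.
\]
Then $\sqrt{\sigma/\eta}=\delta^2/24$, $\sigma\le1/(16L^3)$ and $3\sigma L+4\sigma^2\le\delta^2$.

Let $\mathcal B$ be the set of pairs $(A,q)$ for which $u_\sigma\in\U$, $\chi(u_\sigma)\ge1/L$, both $-\<q_1,\lambda_\sigma\>$ and $-\<q_2,z_\sigma\>$ are at least $1/(2L)$, and $\|DS(q)\|>\delta^2/24$. If a pair in $\mathcal B$ is $\eta$-typical, then $u_\sigma$ satisfies the hypotheses of Lemma~\ref{spectral}. Lemma~\ref{law} therefore gives the following.

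\medskip\noindent{\bf Fact 1.} $\PP(\mathcal B)\le\Lambda e^{-N\eta^2/(25L^4)}+5\Lambda e^{-\eta N/2}\le6\Lambda e^{-4\delta^2N}$.

\medskip
Fix $A$ with $\|A\|\le3$. Let $E_A$ be the set of all points $q'=q-\sigma w^*$, where $\|q\|\le2$ and $w^*$ is an $L$-responsive, $L$-curved zero for the data $(A,q)$ with $\kappa(w^*)>3/r_1$. For such a point, $\|q'\|\le3$, $w_\sigma(A,q')=w^*$ and $u_\sigma(A,q')=u^*$.

\medskip\noindent{\bf Fact 2.} Each $q'\in E_A$ admits $\Delta$ with $\|\Delta\|\le r_1$ and $\|S(q'+\Delta)-S(q')\|>\|\Delta\|/2$.

\medskip
Suppose not, and put $V=I-S$. Then $\<V(q'+\Delta)-V(q'),\Delta\>\ge\|\Delta\|^2/2$ for $\|\Delta\|\le r_1$. Since $V$ is monotone along each ray from $q'$,
\[
\|V(q'+\Delta)-V(q')\|\ge\min\{\|\Delta\|,r_1\}/2\qquad\text{for all }\Delta .
\]
Let $v\in\T(w)$ with $\|v\|\le r_1/3$, and put $\Delta=-v-\sigma(w-w^*)$. Then $w=w_\sigma(A,q'+\Delta)$ and $V(q'+\Delta)-V(q')=-v$. Hence $\|\Delta\|\le2\|v\|<r_1$, and so $\sigma\|w-w^*\|\le\|\Delta\|/2\le\|v\|$. This gives $\kappa(w^*)\le3/r_1$, a contradiction. Fact 2 is proved.

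Let $F_A$ be the set $F$ of Lemma~\ref{maximal} for $E=E_A$ and $r=\sigma^2$.

\medskip\noindent{\bf Fact 3.} $(A,q'')\in\mathcal B$ for almost every $q''\in F_A$.

\medskip
To see this, let $q'\in E_A$ and $\|q''-q'\|<\sigma^2$. Write $w'',u''$ for $w_\sigma,u_\sigma$ at $(A,q'')$. Then
\[
\|w''-w^*\|\le\sigma,\qquad \|u''-u^*\|\le(L+6)\sigma\le1/L .
\]
By \eqref{normal}, $\|Q_0(u'')\|\le6L+4$, so $u''\in\U$. For each block,
\[
|\<q_i'',w_i''\>-\<q_i,w_i^*\>|\le2L(\sigma^2+\sigma L)+2\sigma\le1/(2L).
\]
The vector $q''$ is a Lipschitz function of $u''$, and Lipschitz maps preserve null sets. Thus, for almost every $q''$ in this ball, $P$ is differentiable at $u''$ and $\chi(u'')\ge1/L$. Countably many such balls cover $F_A$, which proves Fact 3.

We now apply Lemma~\ref{maximal}, integrate over $A$, and apply Lemma~\ref{transfer}. By Facts 1--3 and \eqref{norms}, the probability that some $L$-responsive, $L$-curved zero has $\kappa(w^*)>3/r_1$ is at most
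\[
2e^{-N/2}+e^{3\sigma LN}\cdot48N\delta^{-2}e^{(\delta^2+4\sigma^2)N}\cdot6\Lambda e^{-4\delta^2N}
\le2e^{-N/2}+288N\delta^{-2}\Lambda e^{-2\delta^2N}.
\]
The numbers $1/\delta$, $1/\sigma$ and $3/r_1$ are $L^{O(1)}$, and $\log\Lambda=L^{O(1)}\sqrt N$. The theorem follows for $c_0$ large enough.
\end{proof}

\begin{rem}
Neither responsiveness nor the perturbation of $C$ can be dropped. Let $m=n$ be even. Let $\psi(x)=\frac12\sum_{i\le n/2}x_i^2$ on the set where $|x_i|\le N^{-1/2}$ for all $i>n/2$, and $\psi=\infty$ elsewhere. Take $g=\psi$, $f=0$ and $B=I$. Then $\chi=1/16$, but $\lambda^*=0$. The smallest $|(q_2)_i|$ with $i>n/2$ is of order $N^{-3/2}$. Reversing the sign of $z_i^*$ creates a residual of that size and moves the point by $2N^{-1/2}$, so $\kappa$ is at least of order $N$. If instead $\phi(\lambda,z)=\psi(\lambda)+\psi(z)$ and $C=0$ is left unperturbed, the zero is responsive and curved with high probability, and the same lower bound holds.
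\end{rem}

\subsection{Necessity of curvature}
\begin{theo}\label{converse}
Let $L\ge2$, $\|\bar C\|\le L$ and $K\ge1$. With probability at least $1-e^{-N}-\exp(-N/(4L^4K))$, every $L$-responsive zero with $\kappa(w^*)<K$ satisfies
\[
\chi(u^*)>\frac1{128L^3K^2}.
\]
In particular, if $f$ and $g$ are polyhedral, then with this probability every $L$-responsive zero has $\kappa(w^*)\ge K$.
\end{theo}

\begin{proof}
Fix $A$ with $\|A\|\le3$ and let $Q(u):=u-P(u)+[C]P(u)$. Then $P(u)$ is a zero of $\T$, with $u^*=u$, for $q=-Q(u)$. Since $Q$ is Lipschitz, $P$ is almost surely differentiable at $u^*$. Let $E$ be the set of points $u$ of differentiability for which this zero is $L$-responsive, has $\kappa<K$, and satisfies $\chi(u)\le1/(128L^3K^2)$. We must bound $\gamma(Q(E))$. Put $t=1/(2L^3K)$.

The map $Q-tP$ is injective on $E$. Indeed, suppose that $u,u'\in E$ have the same image, and write $w=P(u)$ and $w'=P(u')$. For $q=-Q(u)$, the vector $v=Q(u')-Q(u)=t(w'-w)$ lies in $\T(w')$, and $\|v\|\le2tL\le1/K$. By \eqref{EB}, $\|w'-w\|\le Kt\|w'-w\|$. Hence $w=w'$, $Q(u)=Q(u')$ and $u=u'$.

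Differentiating \eqref{EB} at $u\in E$ gives $\|Jh\|\le K\|DQ\,h\|$ for all $h$. As $DQ=I-J+[C]J$, it follows that $\|h\|\le4LK\|DQ\,h\|$. So $DQ$ is invertible, and $G_0:=J\,DQ^{-1}$ has norm at most $K$. Its symmetric part is
\[
G_s=DQ^{-\top}(J-J^2)DQ^{-1}\succeq0,\qquad \tr G_s\le16L^2K^2N\chi(u)\le N/(8L).
\]
Adding a skew-symmetric matrix to a positive definite one cannot decrease the determinant. Since $tK\le1/2$,
\[
\det(I-tG_0)\ge\det(I-tG_s)\ge e^{-2t\tr G_s}\ge e^{-Nt/(4L)}.
\]
Also $\<Q(u),P(u)\>\ge1/L$ and $\|P(u)\|\le L$, so $\gamma(Q-tP)\ge e^{3Nt/(4L)}\gamma(Q)$ on $E$. The area formula now gives
\[
1\ge\int_E\gamma(Q-tP)\,|\det(DQ-tJ)|\,du\ge e^{Nt/(2L)}\int_E\gamma(Q)\,|\det DQ|\,du\ge e^{N/(4L^4K)}\gamma(Q(E)).
\]
This proves the first claim. If $f$ and $g$ are polyhedral, so is $\phi$. Then $J$ is an orthogonal projection wherever it exists, and $\chi=0$.
\end{proof}

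\subsection{Nonergodic linear convergence}
The next theorem is deterministic. Part (a) follows the usual route from an error bound to a linear rate \cite{HSZ}. For $w=(\lambda,z)$, put
\[
\Phi_k(w):=\|\lambda^k-\lambda\|^2+\beta_k^2\|C(z^k-z)\|^2 .
\]

\begin{theo}\label{rate}
Let $\|C\|\le L$, let $K\ge1$, and let $w^*$ be a zero of $\T$.
\begin{enumerate}
\item[(a)] Suppose that $\kappa(w^*)<K$, $\Phi_1(w^*)\le L^4$ and $\tau\le\tau_0:=1/(8K^2L^6)$. For every choice of penalties in Algorithm 1,
\[
\Phi_{k+1}(w^*)\le(1-\tau_0)\Phi_k(w^*)\qquad(k\ge1).
\]
The KKT residual $v^k$ defined in \eqref{vk} satisfies $\|v^k\|^2\le L^2\Phi_k(w^*)$.
\item[(b)] Suppose that $\kappa(w^*)>K$ and $\|Cz\|\ge\|z\|/L$ for all $z$. There is a starting point $w^1\ne w^*$, within distance $L$ of $\{w:\operatorname{dist}(0,\T(w))\le1\}$, such that for all nonincreasing penalties
\[
\|w^k-w^*\|\ge\|w^1-w^*\|/2\qquad\text{for all }k\le K/(12L^5).
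\]
\end{enumerate}
\end{theo}

\begin{proof}
Write $\Delta\lambda=\lambda^{k+1}-\lambda^k$, $\Delta z=z^{k+1}-z^k$ and $D_k=\|\Delta\lambda\|^2+\beta_k^2\|C\Delta z\|^2$. Let $\hat\lambda^k=\lambda^{k+1}-\beta_kC\Delta z$ and $\hat w^k=(\hat\lambda^k,z^{k+1})$. Steps 1--3 give $-B^\top\hat\lambda^k\in\partial f(y^{k+1})$ and $-c-C^\top\lambda^{k+1}\in\partial g(z^{k+1})$. Hence
\begin{equation}\label{vk}
v^k:=(-\Delta\lambda/\beta_k,\ -\beta_kC^\top C\Delta z)\in\T(\hat w^k),\qquad \|v^k\|^2\le L^2D_k .
\end{equation}
Monotonicity of $\partial g$ gives $\<\Delta\lambda,C\Delta z\>\le0$. For any $v\in\T(w)$ we have $\<v^k-v,\hat w^k-w\>\ge\sigma_g\|z^{k+1}-z\|^2$. Multiplying by $2\beta_k$ and expanding, we obtain
\begin{equation}\label{energy}
\|\lambda^{k+1}-\lambda\|^2+\Big(\beta_k^2+\frac{2\sigma_g\beta_k}{\|C\|^2}\Big)\|C(z^{k+1}-z)\|^2+D_k\le\Phi_k(w)+2\beta_k\|v\|\,\|\hat w^k-w\| .
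\end{equation}

(a) Take $w=w^*$ and $v=0$. Then $\Phi_{k+1}\le(1+\tau)(\Phi_k-D_k)$, and in particular $D_k\le\Phi_k$. Assume inductively that $\Phi_k\le L^4$. If $\|v^k\|>1/K$, then $D_k\ge(KL)^{-2}\ge2\tau_0\Phi_k$. Otherwise \eqref{EB} applies, and
\[
\sqrt{\Phi_k}\le L^2\|\hat w^k-w^*\|+2\sqrt{D_k}\le2KL^3\sqrt{D_k}.
\]
In both cases $D_k\ge2\tau_0\Phi_k$, which proves (a).

(b) Choose $v\in\T(w)$ with $\|v\|\le1/K$ and $\|w-w^*\|>K\|v\|$. Let $C^+$ be the pseudoinverse of $C$. The point $w^1=(\lambda-(C^+)^\top v_2,\ z)$ is an admissible start, and $\sqrt{\Phi_1(w)}\le L\|v\|$. Put $x=(\Phi_{k+1}(w)+D_k)^{1/2}$. Then $\|\hat w^k-w\|\le2L^2x$, so \eqref{energy} gives $x^2\le\Phi_k(w)+4L^3\|v\|x$. Hence $\sqrt{\Phi_{k+1}(w)}\le\sqrt{\Phi_k(w)}+4L^3\|v\|$. For $k\le K/(12L^5)$ we get
\[
\|w^k-w\|\le L^2\sqrt{\Phi_k(w)}\le4L^5k\|v\|\le\|w-w^*\|/3,
\]
and (b) follows from the triangle inequality.
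\end{proof}

\section{Conic programs without semi-strong convexity}\label{Sec-conic}
We now specialize \eqref{prob}, with the data \eqref{model}, to
\begin{equation}\label{conic}
\min\{\<a,y\>+g(z)+\<c,z\>\mid y+Cz=b,\ y\in\K\},
\end{equation}
where $a$ is deterministic. The cone $\K$ is either $\R^m_+$ or the semidefinite cone $\mathbb S^p_+$. In the second case $m=p(p+1)/2$, and $\mathbb S^p$ with the Frobenius norm is identified isometrically with $\R^m$. For linear $g$, each iteration of Algorithm 1 is one projection onto $\K$ and one linear solve, as in \cite{WGY}.

Let $e$ be the vector of ones or the identity matrix, scaled so that $\|e\|=1$. Let $\|x\|_e:=\<e,|x|\>$. This is a multiple of the $\ell_1$ norm or the trace norm, and $\|x\|_e\le\|x\|$. At a zero of $\T$, the points
\[
X:=\lambda^*+a,\qquad Y:=b-Cz^*
\]
lie in $\K$ and are orthogonal.

\subsection{Semidefinite programs}
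\begin{theo}\label{sdp}
There is an absolute constant $c_2$ with the following property. Let $\K=\mathbb S^p_+$, $n\le m$ and $L\ge2$. Suppose that $\|a\|,\|\bar b\|,\|\bar C\|\le L$ and $N\ge L^{c_2}$. With probability at least $1-\exp(-N/L^{c_2})$, if the smallest singular value of $C$ is at least $1/L$, then every $L$-responsive zero satisfies $\kappa(w^*)\le L^{c_2}$.
\end{theo}

\begin{proof}
By Theorem~\ref{main}, applied with a power of $L$, it suffices to show that such a zero is $L^{O(1)}$-curved. We may assume that $\|A\|\le3$ and $\|q_1\|\le2$. Then $\|X\|,\|Y\|\le L_1:=5L^2$.

Let $Z=\{x\in\mathbb S^p:\|x\|\le L_1,\ \|x\|_e\le\delta\}$. Let $\xi$ be a centred Gaussian element of $\mathbb S^p$ with covariance at most $L^2I/N$. The expected spectral norm of the matrix $\xi$ is $O(L\sqrt{p/N})$, so $\EE\sup_{x\in Z}\<\xi,x\>=O(L\delta)$. Take $\delta$ to be a small absolute multiple of $L^{-2}$. By Gaussian concentration, the supremum is less than $1/(2L)$ except with probability $\exp(-N/L^{O(1)})$.

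We apply this to $\xi_1=-q_1$ and, conditionally on $(A,q_1)$ with $\|C^+\|\le L$, to $\xi_2=(C^+)^\top q_2$. Outside an event of similar probability, $|\<\xi_1,a\>|$ and $|\<\xi_2,b\>|$ are at most $1/(2L)$. Responsiveness then gives
\[
\<\xi_1,X\>\ge\frac1{2L},\qquad \<\xi_2,Y\>=\<\xi_2,b\>-\<q_2,z^*\>\ge\frac1{2L}.
\]
Thus $X,Y\notin Z$, which means that $\tr X$ and $\tr Y$ exceed $\delta\sqrt p$.

The first block of $P(u)$ is $\Pi_\K(W)-a$, where $W=u_1-\bar b+a$ and $\Pi_\K$ is the projection onto $\K$. At $u^*$ we have $W=X-Y$. Let $W$ be nonsingular, with eigenvalues $\mu_i$, and let $\|W-(X-Y)\|\le\delta/2$. Its positive and negative parts both have trace at least $\delta\sqrt p/2$, and $\|W\|\le2L_1$. The eigenvalues larger than $\Gamma:=16L_1^2/(\delta\sqrt p)$ in absolute value contribute at most $\delta\sqrt p/4$ to either trace. The Jacobian of $\Pi_\K$ at $W$ has an eigenvalue $\mu_i/(\mu_i+|\mu_j|)$ for each pair $\mu_i>0>\mu_j$ \cite{SS}. Therefore
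\[
N\chi(u)\ge\sum_{\mu_i>0>\mu_j}\frac{\mu_i|\mu_j|}{(\mu_i+|\mu_j|)^2}\ge\frac{(\delta\sqrt p/4)^2}{4\Gamma^2}=\frac{p^2}{L^{O(1)}}.
\]
Since $N\le2p^2$, the proof is complete.
\end{proof}

\subsection{Random semidefinite and linear programs}
Our last result has no hypothesis on the solution. In \eqref{conic} we take
\begin{equation}\label{ens}
\bar C=0,\qquad g=0,\qquad a=\bar b=\mu e .
\end{equation}
So the constraint matrix is Gaussian, and the primal and dual problems are centred at the interior point $\mu e$ of the cone. No solution is planted.

\begin{theo}\label{ensemble}
For each $\alpha\in(0,1/2]$ there is $\mu_0$, and for each $\mu\ge\mu_0$ there is $K_0=K_0(\alpha,\mu)$, such that the following hold for \eqref{conic} and \eqref{ens} whenever $\alpha\le n/m\le1-\alpha$ and $N\ge K_0$.
\begin{enumerate}
\item[(a)] If $\K=\mathbb S^p_+$, then with probability at least $1-e^{-N/K_0}$ there is a KKT solution and $\kappa(w^*)\le K_0$.
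\item[(b)] If $\K=\R^m_+$ and $K\ge1$, then with probability at least $1-2e^{-N/(K_0K)}$ there is a KKT solution and $\kappa(w^*)\ge K$.
\end{enumerate}
Now run Algorithm 1 with $\beta_k\equiv1$. In case (a), with the probability stated there, it reaches $\Phi_k(w^*)\le\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, where the constant depends only on $\alpha$, $\mu$ and a bound on $\|w^1\|$. In case (b), for large $N$ and with probability at least $0.99$, there is a starting point of norm $O(1)$ from which it needs $\Omega(N)$ iterations to halve $\|w^k-w^*\|$.
\end{theo}

\begin{proof}
All constants below depend only on $\alpha$ and $\mu$. We discard finitely many events of probability $e^{-\Omega(N)}$, starting with those in \eqref{norms}.

\emph{Existence and boundedness.} The set $\{x:\|x\|=1,\ \|x\|_e\le\delta\}$ has Gaussian width $O(\sqrt{\delta m})$ for $\delta\le1$. For $\mathbb S^p$ this follows from the spectral norm bound used above. For $\R^m$, use $\<\xi,x\>\le s\|x\|_1+\|(|\xi|-s)_+\|$ with $s=\delta^{-1/2}$. The subspaces $\operatorname{range}A$ and $\ker A^\top$ are uniformly distributed and have codimension at least $\alpha m$. By Gordon's theorem \cite{Gor}, a uniform subspace of codimension $k$ meets a set of unit vectors of Gaussian width $\omega<\sqrt{k-1}$ with probability at most $\exp(-(\sqrt{k-1}-\omega)^2/2)$. Hence, for some $\delta=\delta(\alpha)\le1$, we may assume that
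\begin{equation}\label{kashin}
\|x\|_e\ge\delta\|x\|\qquad\text{for all }x\in\operatorname{range}A\cup\ker A^\top .
\end{equation}
We may also assume that $A$ has smallest singular value at least $\delta$. Let $\mu_0=6/\delta^2$.

Let $\tilde q$ be any vector with $\|\tilde q-q\|\le1$, and consider the problem with $\tilde q$ in place of $q$. The points $Y_0=\mu e+\tilde q_1$ and $X_0=\mu e-(A^+)^\top\tilde q_2$ are within $3/\delta\le\mu\delta/2$ of $\mu e$. The primal and dual feasible sets are $\K\cap(Y_0+\operatorname{range}A)$ and $\K\cap(X_0+\ker A^\top)$. By \eqref{kashin}, every nonzero $x\in\K$ in either subspace has positive inner product with both $X_0$ and $Y_0$. By separation, both affine spaces meet the interior of $\K$, so a KKT solution exists.

At any KKT solution, $\<X,Y\>=0$ and $\<X-X_0,Y-Y_0\>=0$. Hence $\<X,Y_0\>+\<Y,X_0\>=\<X_0,Y_0\>\le4\mu^2$. Applying \eqref{kashin} to $X-X_0$ gives
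\[
\<X,Y_0\>\ge\mu\|X\|_e-\tfrac{\mu\delta}2\|X\|\ge\tfrac{\mu\delta}2\|X\|-4\mu^2,
\]
and the same holds with $X$ and $Y$ exchanged. Thus $\|X\|+\|Y\|\le24\mu/\delta$. We conclude that there is a constant $L\ge\max\{3,\mu,1/\delta\}$ such that $n/N\ge1/L$ and
\begin{equation}\label{bounded}
\|w\|\le L\qquad\text{whenever }\operatorname{dist}(0,\T(w))\le1 .
\end{equation}

\emph{Responsiveness.} Let $\epsilon=1/(400L^3)$ and $\sigma=\epsilon^2/(150L^5)$. For the pair $(A,q-\sigma w^*)$ we have $w_\sigma=w^*$ and $u_\sigma\in\U$. By Lemmas~\ref{transfer} and~\ref{law}(b), we may assume that this pair is $\epsilon$-typical. Let $\vt$ be as in \eqref{bal}. Because $g=0$ and $\bar C=0$,
\[
Q_\vt(u_\sigma)_2=(\sigma+\vt_2)z^*,\qquad T_2(\vt)=\frac{n/N}{\sigma+\vt_2}.
\]
The last condition in \eqref{bal} gives $\vt_2\ge L^{-2}\ge\sigma$. The middle condition then gives $\vt_1\vt_2\ge1/(2L)-\epsilon$. Since $\vt_2\le21L^2$, we get $\vt_1\ge1/(50L^3)$. The numbers $-\<q_2,z^*\>$ and $-\<q_1,\lambda^*\>$ are within $2\epsilon+\sigma L^2$ of $\vt_1$ and $\vt_2$. Hence $w^*$ is $100L^3$-responsive.

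Part (a) now follows from Theorem~\ref{sdp}, and part (b) from Theorem~\ref{converse}. The claims about Algorithm 1 follow from Theorem~\ref{rate} and \eqref{bounded}, where in case (b) we take $K$ to be a small multiple of $N$.
\end{proof}

\section{Conclusion}\label{Sec-conc}
For randomly perturbed problems with bounded, responsive solutions, curvature in a fixed fraction of directions can replace strong convexity and smoothness. It gives ADMM a linear rate that is independent of the dimension, and some curvature is necessary for the underlying error bound. This separates random semidefinite programs from random linear programs. The exponents in our bounds are large and we have not optimized them. Two questions remain open: whether curvature at the single point $u^*$ is sufficient, and what happens for solutions of very low rank, which are not responsive.

\appendix
\section{Proof details}
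We first collect some linear algebra. Let $H=\diag(H_1,H_2)\succ0$, let $K\in\R^{m\times n}$, and let $R=(H+[K])^{-1}$. All principal minors of $H+[K]$ are positive, $\|R\|\le1/\lambda_{\min}(H)$, and
\begin{equation}\label{block}
\begin{gathered}
R_{11}=(H_1+KH_2^{-1}K^\top)^{-1},\qquad R_{22}=(H_2+K^\top H_1^{-1}K)^{-1},\\
R_{21}=-R_{12}^\top,\qquad R^\top HR=\tfrac12(R+R^\top)=\diag(R_{11},R_{22}).
\end{gathered}
\end{equation}

If $0\preceq J\preceq I$ and $Z$ has positive definite symmetric part, then $I-J+ZJ$ is invertible. Indeed, pairing $(I-J+ZJ)h=0$ with $Jh$ gives $Jh=0$, and then $h=0$. So $G$ and $R_\vt$ are well defined and continuous in $J$.

The estimates at a fixed point $u$ in Sections~\ref{A2} and~\ref{A3} are proved for $J\succ0$. The general case follows by replacing the zero eigenvalues of $J$ by a number that tends to zero, with $\PP_u$ and $\vt$ held fixed. For $J\succ0$ we put
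\[
H:=J^{-1}-I+\sigma I\succeq\sigma I,\qquad M:=H+[\bar C].
\]
Then $DQ_\vt=(M+\Theta)J$, $R_\vt=(M+\Theta)^{-1}$ and $G=(M+[A])^{-1}$.

\subsection{Proof of Lemma~\ref{transfer}}
\begin{proof}
Fix $A$. If $q$ belongs to the event and $q'=q-\sigma w^*$, then $q=q'-S(q')$, $\|q'\|\le3$ and $\|S(q')\|\le\sigma L$. Hence $\gamma(q)\le e^{3\sigma LN}\gamma(q')$. The map $I-S$ is nonexpansive, so its Jacobian determinant is at most one in absolute value. Apply the area formula and integrate over $A$.
\end{proof}

\subsection{Proof of Lemma~\ref{law}}\label{A2}
\begin{proof}
The value of $\Lambda$ may increase from line to line, keeping the stated form. For fixed $A$, equation \eqref{normal} defines a Lipschitz bijection $u\mapsto q$. Let $\varrho(u)$ be the density of the Gaussian vector $[A]P(u)+q$ at $-Q_0(u)$, and let $\mathcal D=\det(DQ_0(u)+[A]J)>0$. The area formula, Fubini's theorem and the Cauchy--Schwarz inequality give
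\begin{equation}\label{KR}
\PP\big(u_\sigma\in\U,\ (u_\sigma,A,q)\in\mathcal E\big)=\int_\U\varrho\,\EE_u[\mathcal D\mathbf 1_{\mathcal E}]\,du\le\int_\U\varrho\,(\EE_u\mathcal D^2)^{1/2}\,\PP_u(\mathcal E)^{1/2}du .
\end{equation}
Fix a point $u\in\U$ of differentiability, and let $(\lambda,z)=P(u)$.

\emph{The density.} Put $s_1=1+\|z\|^2$ and $s_2=1+\|\lambda\|^2$. Both lie in $[1,5L^2]$. The vector $[A]P(u)+q=(q_1-Az,\ q_2+A^\top\lambda)$ has covariance $\Sigma/N$, where
\[
\Sigma=\begin{pmatrix}s_1I&-\lambda z^\top\\-z\lambda^\top&s_2I\end{pmatrix}\succeq I,\qquad
\det\Sigma=s_1^ms_2^n\Big(1-\frac{\|\lambda\|^2\|z\|^2}{s_1s_2}\Big)\ge s_1^{m-1}s_2^n .
\]
Let $\nu=\Sigma^{-1}Q_0(u)$. Then $\EE_uq=-\nu$ and $\|\nu\|\le10L$. Hence $\theta_1=\<\nu_2,z\>$, $\theta_2=\<\nu_1,\lambda\>$ and $|\theta_i|\le20L^2$. The equation $\Sigma\nu=Q_0(u)$ reads $Q_\theta(u)=(s_1\nu_1,s_2\nu_2)$. Moreover,
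\[
\<\nu,\Sigma\nu\>=s_1\|\nu_1\|^2+s_2\|\nu_2\|^2-2\theta_1\theta_2 .
\]
For $\vt=\theta+t(s_1,s_2)$ we have $Q_\vt(u)=(s_1(\nu_1+t\lambda),\ s_2(\nu_2+tz))$. Expanding the squares gives
\[
\<\nu,\Sigma\nu\>=\frac{\|Q_\vt(u)_1\|^2}{s_1}+\frac{\|Q_\vt(u)_2\|^2}{s_2}-2\vt_1\vt_2+t^2(s_1+s_2).
\]
Let $\gamma_s$ be the centred Gaussian density with covariance $\diag(s_1I,s_2I)/N$. For every real $t$ we obtain
\begin{equation}\label{dens}
\varrho(u)\le\sqrt{s_1}\,\gamma_s(Q_\vt(u))\exp(N\vt_1\vt_2-Nt^2).
\end{equation}

\emph{Removing the conditioning.} The function $\ell(A)=\log\det(M+[A])$ is Lipschitz with constant $\sqrt{2N}/\sigma$ in the Frobenius norm, because $\|G\|\le1/\sigma$. Under $\PP_u$, the matrix $A$ is Gaussian with covariance at most $I/N$. So $\EE_ue^{2\ell}\le\exp(2\EE_u\ell+4/\sigma^2)$.

Equation \eqref{normal} defines an affine subspace of codimension $N$ in the space of pairs $(A,q)$. Its distance from the origin is $\<\nu,\Sigma\nu\>^{1/2}\le10L$. Orthogonal projection onto it carries $\PP$ to $\PP_u$ and moves a sample by at most $10L+1$ on average. Hence $\EE_u\ell\le\EE\ell+16L\sqrt N/\sigma$. By Jensen's inequality,
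\begin{equation}\label{uncond}
(\EE_u\mathcal D^2)^{1/2}\le\Lambda\,\det J\ \EE\det(M+[A]).
\end{equation}

\emph{The expected determinant.} Write $\det(M+\Theta)=\sum_{j,l}d_{jl}\vt_1^j\vt_2^l$. Here $d_{jl}>0$ is the sum of the principal minors of $M$ obtained by deleting $j$ indices from the first block and $l$ from the second. Each $A_{ij}$ occurs in $[A]$ twice, in transposed positions and with opposite signs. A term in the expansion of $\det(M+[A])$ has nonzero mean only if it uses both occurrences of each entry or neither. Each pair used contributes $+1/N$. There are $k!$ matchings between two given sets of size $k$, so
\begin{equation}\label{match}
\EE\det(M+[A])=\sum_{k=0}^{\min\{m,n\}}k!\,N^{-k}d_{kk}.
\end{equation}

For each $k$, choose $t=t_k(u)$ so that $\vt=\vt^k(u):=\theta+t(s_1,s_2)$ is nonnegative and $\vt_1\vt_2=k/N$. This is possible with $|t|\le20L^2+1$. With the convention $0^0=1$, the $k$th term of \eqref{match} equals
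\[
k!\,k^{-k}\,\pi_{kk}\det(M+\Theta),\qquad \pi_{jl}:=d_{jl}\vt_1^j\vt_2^l/\det(M+\Theta).
\]
The numbers $\pi_{jl}$ form a probability distribution. The generating function of its first marginal is $x\mapsto\det(I+(x-1)\vt_1(R_\vt)_{11})$, and $0\preceq\vt_1(R_\vt)_{11}\preceq I$ by \eqref{block}. So this marginal is the law of a sum of $m$ independent Bernoulli variables with total mean $N\vt_1T_1(\vt)$. The second marginal is analogous. Hoeffding's inequality gives
\[
\pi_{kk}\le\exp\big(-2N\max_i(\vt_iT_i(\vt)-\vt_1\vt_2)^2\big).
\]
We multiply the $k$th term by \eqref{dens} with $t=t_k$. The factor $e^{N\vt_1\vt_2}=e^k$ cancels $k!\,k^{-k}$ up to $O(\sqrt N)$. Together with \eqref{uncond}, this yields
\begin{equation}\label{dom}
\varrho\,(\EE_u\mathcal D^2)^{1/2}\le\Lambda\sum_k e^{-N\Gamma_k(u)}\,\gamma_s(Q_\vt(u))\det DQ_\vt(u)\Big|_{\vt=\vt^k(u)},
\end{equation}
where $\Gamma_k=t_k^2+2\max_i(\vt_iT_i(\vt)-\vt_1\vt_2)^2$. The derivative $DQ_\vt$ is taken with $\vt$ held fixed.

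\emph{Integration.} Round each of $s_1,s_2,\vt_1,\vt_2$ up to a multiple of $1/N$, obtaining $s'$ and $\vt'$. Then
\[
\det DQ_\vt\le\det DQ_{\vt'},\qquad \|Q_\vt(u)-Q_{\vt'}(u)\|\le2L/N,\qquad \gamma_s(Q_\vt(u))\le e^{L^{O(1)}}\gamma_{s'}(Q_{\vt'}(u)).
\]
There are $L^{O(1)}N^4$ possible values of $(s',\vt')$. For each of them, $Q_{\vt'}$ is a Lipschitz bijection of $\R^N$, because $\partial\phi+[\bar C]+\sigma I+\Theta'$ is maximal and strongly monotone. So for every Borel set $\mathcal V$,
\begin{equation}\label{area}
\int_{Q_{\vt'}(u)\in\mathcal V}\gamma_{s'}(Q_{\vt'}(u))\det DQ_{\vt'}(u)\,du=\gamma_{s'}(\mathcal V)\le1 .
\end{equation}
Hence the integral of \eqref{dom} over $\U$ is at most $\Lambda$, and (a) follows from \eqref{KR}.

For (b), we may assume $\epsilon\ge4L/N$, since the bound is trivial otherwise. If $u$ is not $\epsilon$-balanced, then each $\vt^k(u)$ violates one of the three conditions in \eqref{bal}. If it violates the first or the second, then $\Gamma_k(u)\ge\epsilon^2/(25L^4)$. If it violates the third, then $Q_{\vt'}(u)$ lies in $\mathcal V=\{v:\|v_2\|\le\sqrt{n/N}-\epsilon/2\}$, and $\gamma_{s'}(\mathcal V)\le e^{-N\epsilon^2/16}$ because $s_2'\ge1$. So \eqref{KR}, \eqref{dom} and \eqref{area} give the required bound for the event that $u_\sigma\in\U$ is not $\epsilon$-balanced.

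Finally, under $\PP_u$ the variables $\<q_2,z\>+\theta_1$ and $\<q_1,\lambda\>+\theta_2$ are centred Gaussians of variance at most $4L^2/N$. Part (a), with $\pi=4\exp(-N\epsilon^2/(8L^2))$, completes the proof of (b).
\end{proof}

\subsection{Proof of Lemma~\ref{spectral}}\label{A3}
\begin{proof}
Let $\vt$ be as in \eqref{bal}, so that $1/(4L)\le\vt_i\le21L^2$. Define
\[
\Psi(\vt):=\big(\vt_2-T_1(\vt),\ \vt_1-T_2(\vt)\big).
\]
We use the hypotheses only in the weaker form $|\Psi_i(\vt)|\le8L\eta$, together with $\chi(u)\ge1/(2L)$ or $H_2\succeq I/L$. This form survives the approximation of $J$ described above. None of the constants below depends on $\sigma$ or $\eta$, and $\eta$ is chosen last.

\emph{Stability of the equation $\Psi=0$.} Let $R=R_\vt$, $r_i=\|R_{ii}\|_F^2/N\le16L^2$ and $\omega=1-\|R_{12}\|_F^2/N$. Differentiating the inverse gives
\[
D\Psi(\vt)=\begin{pmatrix}r_1&\omega\\ \omega&r_2\end{pmatrix}.
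\]
Let $h_i=\tr(R^\top HR)_{ii}/N\ge0$. Taking block traces in $R^\top(H+\Theta)R=\diag(R_{11},R_{22})$, we get
\begin{equation}\label{ward}
\omega\vt_2-r_1\vt_1=h_1+\Psi_1,\qquad \omega\vt_1-r_2\vt_2=h_2+\Psi_2 .
\end{equation}
Since $R^\top HR\succeq DQ_\vt^{-\top}(J-J^2)DQ_\vt^{-1}$, we have
\[
h_1+h_2\ge\chi(u)/\|DQ_\vt\|^2,\qquad \|DQ_\vt\|\le L^{O(1)}.
\]
If instead $H_2\succeq I/L$, then $h_2\ge r_2/L\ge T_2^2/L$, and $T_2\ge1/(8L)$ for small $\eta$. In either case $\max\{h_1,h_2\}\ge h$ for some $h=1/L^{O(1)}$.

By symmetry, suppose $h_1\ge h$. For small $\eta$, the first identity in \eqref{ward} gives $\omega\ge h/(2\vt_2)$. The two identities together give
\[
(\omega^2-r_1r_2)\vt_2=\omega(h_1+\Psi_1)+r_1(h_2+\Psi_2)\ge\frac{h^2}{4\vt_2}-128L^3\eta\ge\frac{h^2}{8\vt_2}.
\]
Hence $\|D\Psi(\vt)^{-1}\|\le L^{O(1)}$. The second derivatives of $\Psi$ are bounded by $L^{O(1)}$ where both arguments are at least $1/(8L)$. Put
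\[
\vt^\pm:=\vt\pm3\eta_1D\Psi(\vt)^{-1}(1,-1)^\top .
\]
We choose first $\eta_1$ and then $\eta$ to be sufficiently high powers of $1/L$. By Taylor's theorem, $\vt_i^\pm\ge1/(8L)$ and
\begin{equation}\label{margin}
\pm\Psi_1(\vt^\pm)\ge2\eta_1,\qquad \mp\Psi_2(\vt^\pm)\ge2\eta_1 .
\end{equation}

\emph{The conditional law of $A$.} Add an independent $\mathcal N(0,1/N)$ entry $\xi_0$ and form
\[
W=\begin{pmatrix}\xi_0&q_2^\top\\-q_1&A\end{pmatrix},\qquad\bar\lambda=(1,\lambda),\qquad\bar z=(1,z).
\]
The constraint \eqref{normal} involves only $W\bar z$ and $W^\top\bar\lambda$. Let $W^\perp$ be obtained by projecting the columns of $W$ onto $\bar\lambda^\perp$ and the rows onto $\bar z^\perp$. Then $W-W^\perp$ has rank at most two, determines $W\bar z$ and $W^\top\bar\lambda$, and is independent of $W^\perp$. So under $\PP_u$ the matrix $A$ has the law of $A_1+\Pi_1\tilde A\Pi_2$. Here $\operatorname{rank}A_1\le2$, the matrix $\tilde A$ is independent of $A_1$ with independent $\mathcal N(0,1/N)$ entries, and
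\[
\Pi_1=\Big(I-\frac{\lambda\lambda^\top}{1+\|\lambda\|^2}\Big)^{1/2},\qquad \Pi_2=\Big(I-\frac{zz^\top}{1+\|z\|^2}\Big)^{1/2}.
\]
Condition on $A_1$, and let $\Pi=\diag(\Pi_1,\Pi_2)$. Then $\|\Pi^{-1}\|^2\le5L^2$ and
\[
G=\Pi^{-1}G'\Pi^{-1},\qquad G':=(M'+[\tilde A])^{-1},\qquad M':=\Pi^{-1}(M+[A_1])\Pi^{-1}.
\]
The matrix $M'$ has the form $\diag(H_1',H_2')+[K]$ with $H_i'\succ0$, and $M'-M$ has rank at most $8$. Therefore $(M'+\Theta^\pm)^{-1}-(M+\Theta^\pm)^{-1}$ has rank at most $8$ and norm at most $16L$. Since $128L/N\le128L\eta\le\eta_1$, the inequalities \eqref{margin} hold for $M'$ with $\eta_1$ in place of $2\eta_1$.

\emph{Gaussian comparison.} Let $\psi(x,v)=\frac12x^\top H_1'x-x^\top Kv-\frac12v^\top H_2'v$. By \eqref{block},
\[
\frac1{2\|G'_{11}\|}=\min_{\|x\|=1}\max_v\{\psi(x,v)-x^\top\tilde Av\}.
\]
Let $\xi\in\R^m$ and $\zeta\in\R^n$ have independent $\mathcal N(0,1/N)$ entries, and put
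\[
\mathcal Z:=\min_{\|x\|=1}\max_v\{\psi(x,v)+\|v\|\<\xi,x\>+\<\zeta,v\>\}.
\]
Gordon's min-max inequality \cite{Gor,TOH} states that, for every real $s$, the probability that the first min-max is less than $s$ is at most $2\PP(\mathcal Z\le s)$. It holds for continuous $\psi$ on compact sets. We apply it with $v$ in a ball and let the radius tend to infinity, which is legitimate because $H_2'\succ0$.

From now on write $\vt$ for $\vt^+$ and $R$ for $(M'+\Theta^+)^{-1}$. We have
\[
\|v\|\<\xi,x\>\ge-\frac{\vt_2}2\|v\|^2+\min_{t\in\R}\Big\{\frac{\vt_2}2t^2-t\<\xi,x\>\Big\}.
\]
We insert this in $\mathcal Z$, add $\frac{\vt_1}2(\|x\|^2-1)$, and drop the constraint on $x$.  For fixed $t$, the resulting quadratic has the saddle point $(x,v)=R(t\xi,\zeta)$. Evaluating it gives
\[
2\mathcal Z\ge\zeta^\top R_{22}\zeta-\vt_1+\inf_t\big\{(\vt_2-\xi^\top R_{11}\xi)t^2-2t\,\xi^\top R_{12}\zeta\big\}.
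\]
By \eqref{margin} for $M'$, the variables $\zeta^\top R_{22}\zeta-\vt_1$ and $\vt_2-\xi^\top R_{11}\xi$ have means at least $\eta_1$. The variable $\xi^\top R_{12}\zeta$ has mean zero. Since $\|R\|\le8L$, the Hanson--Wright inequality shows that all three are within $\eta_1/4$ of their means except with probability $6e^{-\eta N}$, provided $\eta$ is small. In that case $2\mathcal Z\ge\frac34\eta_1-\frac1{12}\eta_1>\frac12\eta_1$. Hence $\|G_{11}'\|\le2/\eta_1$ except with probability $12e^{-\eta N}$.

Exchanging the two blocks and using $\vt^-$ gives the same bound for $G_{22}'$. So, except with probability $24e^{-\eta N}$, we have $\|G_{ii}\|\le10L^2/\eta_1\le1/\eta$ for $i=1,2$. By \eqref{block},
\[
\sigma G^\top G\preceq G^\top HG=\diag(G_{11},G_{22})\preceq I/\eta,
\]
which is the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{maximal}}
\begin{proof}
Let $q\in E$, take $\Delta$ as in the statement, and put $x=S(q+\Delta)-S(q)$. Let $h$ be a unit vector with $\<h,x\>\ge\delta\|x\|$. Put $t=2\|\Delta\|/\delta\in(0,r)$ and $x'=S(q+th)-S(q)$. Monotonicity gives $\<x'-x,th-\Delta\>\ge0$, so
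\[
\tfrac32t\|x'\|\ge\<x,th-\Delta\>\ge\|x\|\,\|\Delta\|\ge\delta^2t^2/8 .
\]
Thus $\|x'\|\ge\delta^2t/12$. Along the segment $[q,q+th]$, the derivative of $S$ has norm at most $1$ on $F$ and at most $\delta^2/24$ elsewhere. Hence $F$ occupies at least a fraction $\delta^2/24$ of its length. The density $\gamma$ varies on the segment by a factor of at most $e^{4rN}$. So $F$ occupies at least a fraction $\pi:=\delta^2e^{-4rN}/24$ of the segment in the Gaussian measure of the line.

For each unit vector $h$, let $E_h$ be the set of points that lie on a segment parallel to $h$ with this last property. For any finite measure on a line, the uncentred Hardy--Littlewood maximal operator is of weak type $(1,1)$ with constant $2$. Applying this on each line parallel to $h$ gives $\gamma(E_h)\le2\gamma(F)/\pi$.

We have shown that each $q\in E$ belongs to $E_h$ for all $h$ in a spherical cap $\{\<h,x\>\ge\delta\|x\|\}$. The area of the cap is at least that of its flat base. For $N\ge6$, its normalized area is therefore at least $N^{-1}(1-\delta^2)^{(N-1)/2}\ge N^{-1}e^{-\delta^2N}$. Averaging over $h$ gives $N^{-1}e^{-\delta^2N}\gamma(E)\le2\gamma(F)/\pi$.
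\end{proof}

\end{document}
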